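\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\ve{{\bm e}}
\def\vg{{\bm g}}
\def\vn{{\bm n}}
\def\vx{{\bm x}}
\def\vy{{\bm y}}
\def\vz{{\bm z}}
\def\mI{{\bm I}}
\def\mU{{\bm U}}
\def\PP{{\mathbb P}}
\def\QQ{{\mathbb Q}}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\cN{{\mathcal N}}
\def\cU{{\mathcal U}}

\begin{document}

\title{The Capacity of Additive Residual Perturbation\\ with Norm-Bounded Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Residual perturbation adds Gaussian noise to every block of a ResNet, so that the input becomes hard to recover from deep features. Under a normality assumption on the features, Tao, Ling, Shi, and Wang derive a leakage bound that is inversely proportional to the depth. We determine how much depth can protect when the residual mappings are only bounded in norm. Let the width be $d$, the input radius $r\sqrt d$, the bound on each residual mapping $b\sqrt d$, and the noise level of each block $\gamma$. For every depth, we find the largest information per coordinate that the features can retain as $d\to\infty$. It is the value of a control problem in the plane. It is positive, and it stops decreasing after finitely many blocks. For deep Euler--Maruyama discretizations of the underlying stochastic differential equation, it tends to $\log(1+2rb/\gamma^2)$ as the step size and the input noise vanish. Below the capacity, an explicit network with wide, norm-clipped ReLU blocks recovers a random stored input exactly with high probability. Above it, every network and every attack succeed with exponentially small probability.
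\end{abstract}

\section{Introduction}
The features of a residual network (ResNet) \cite{he} may reveal its input. Tao, Ling, Shi, and Wang \cite{tao} propose to prevent this by \emph{residual perturbation}, which injects Gaussian noise into the input and into each residual mapping. Their motivation is that a stochastic differential equation (SDE) is harder to reverse than an ordinary one. The proof of their differential privacy (DP) guarantee \cite[Theorem~1]{tao} makes this quantitative: it bounds the R\'enyi divergence between the depth-$i$ features of two inputs by a constant times $1/(i+1)$. That proof assumes that all features are exactly normal, and the authors ask for a tighter analysis.

Nonlinear blocks need not preserve normality. What normalization or clipping does control is the norm of each residual mapping, and this is the hypothesis of \cite[Theorem~2]{tao}. A bounded block can spend its norm on amplifying the signal, on cancelling earlier noise, or on re-encoding the input. \emph{How much of the input can survive arbitrarily many such blocks?} The answer limits every analysis of the features that rests on the norm bound alone.

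\subsection{Our Contribution}
We study additive residual perturbation (Strategy I of \cite{tao}) at width $d$. Inputs have norm at most $R=r\sqrt d$. All blocks share the norm bound $B=b\sqrt d$ and the noise level $\gamma$. We define a number $C_M$ by a control problem in the plane and prove the following.
\begin{itemize}[leftmargin=*]
\item At every width, the depth-$M$ features carry at most $dC_M$ nats about the input.
\item As $d\to\infty$, the rate $C_M$ is the sharp threshold for recovering one of exponentially many stored inputs. An explicit network attains it, with blocks that consist of one wide ReLU layer, a linear term, and norm clipping.
\item The sequence $C_M$ is eventually constant, with a positive limit $C_\infty$ that we bound on both sides in closed form. In the SDE limit with vanishing input noise, $dC_\infty$ tends to
\begin{equation}\label{eq:headline}
d\,\log\Big(1+\frac{2RB}{d\gamma^2}\Big).
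\end{equation}
\end{itemize}
These results concern the features in the worst case over networks. They do not describe the weights that a particular training algorithm produces.

\subsection{Related Work}
Noise injection in ResNets has been studied for robustness \cite{wang,liu} and for privacy \cite{tao}. For contractive maps, the decay of leakage with depth is privacy amplification by iteration \cite{feldman}. Koloskova et al.\ \cite{kolo} extend that method to arbitrary norm-bounded updates. In our notation, their bound is of order $(R+BM)^2/(\gamma^2M)$, and its best value over $M$ is of order $RB/\gamma^2$ when $B\le R$. This is the strongest earlier bound for bounded blocks that we know. For mutual information, \eqref{eq:headline} supplies the sharp constant, and it is only logarithmic in $RB$ once $RB$ exceeds $d\gamma^2$.

Polyanskiy and Wu \cite{pw} prove that information dissipates along a Gaussian chain of fixed dimension when the \emph{states} have bounded power. A ResNet constrains only the \emph{corrections}. In information-theoretic terms, it is a physically degraded Gaussian relay chain in which each relay sees its whole received vector before it acts. When relays see only past symbols, the capacity is due to Cover and El Gamal \cite{ce} for one relay and to Reznik, Kulkarni, and Verd\'u \cite{rkv} for several. Relays with unlimited look-ahead were introduced in \cite{ehm}. For one such relay on a degraded channel, Wang and Naghshvar \cite{wn} express the capacity through an auxiliary random variable. We know of no earlier solution for a Gaussian chain of such relays. One difficulty is that a block can use dirty-paper coding \cite{costa} against the accumulated noise. Our converse shows that, for identical blocks, this never beats decoding followed by a linear correction.

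The tools that we borrow are random spherical codes \cite{shannon}, decode-and-forward relaying \cite{ce}, Gaussian hypercontractivity \cite{nelson} and its entropic form \cite{cce}, and strong converses by change of measure \cite{tw}. Our blocks resemble dense associative memories \cite{hopfield}.

\subsection{Organization}
Sec.~\ref{sec:alg} describes the model, the planar problem, and the extremal network. Sec.~\ref{sec:theory} states the results, and Sec.~\ref{sec:ex} gives examples and a consequence for DP. The proofs are in Sec.~\ref{sec:proofs}, followed by concluding remarks.

\subsection{Notations}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $t_+=\max(t,0)$, and logarithms are natural. We write $h$ for differential entropy, $I$ for mutual information, and $D(\cdot\|\cdot)$ for relative entropy. Inside $D$, a random vector stands for its law, and $\vz|W$ stands for the conditional law of $\vz$ given $W$. The vectors $\vn,\vn^0,\vn^1,\ldots$ are independent standard Gaussians in $\RR^d$. The map $\mathrm{clip}_B$ is the projection onto the ball of radius $B$ centered at $\bm0$.

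\section{Algorithms}\label{sec:alg}
\subsection{Residual Perturbation with Bounded Blocks}
Fix $r,b,\gamma,\pi>0$, where $\pi$ is the input noise level as in \cite{tao}. Put $R=r\sqrt d$ and $B=b\sqrt d$. A \emph{bounded network} maps an input $\vx\in\RR^d$, independent of the noise, to the features
\begin{equation}\label{eq:net}
\vx^0=\vx+\pi\vn,\qquad
\vx^{i+1}=\vx^i+\phi_i(\vx^i)+\gamma\vn^i .
\end{equation}
Here the $\phi_i:\RR^d\to\RR^d$ are measurable and $\|\phi_i\|\le B$ everywhere. They may depend on a dataset, but not on which of its elements is the input.

\subsection{A Planar Model}
Suppose that the feature is $p\ve+\sigma\vg$, where $\|\ve\|=\sqrt d$ and $\vg$ is a standard Gaussian. A block that recognizes $\ve$ also knows $\vg$. It can therefore add $u\ve-v\vg$, whose squared norm is about $(u^2+v^2)d$. This suggests the following definition. Let
\[
g(t)=\sqrt{t_+^2+\gamma^2},\qquad
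\cU=\{u,v\ge0:u^2+v^2\le b^2\}.
\]
The function $g$ is convex, nondecreasing, and $1$-Lipschitz.

\begin{definition}\label{def:C}
A \emph{path} starts at $(p_0,\sigma_0)=(r,\pi)$ and obeys
\[
p_{i+1}=p_i+u_i,\quad \sigma_{i+1}=g(\sigma_i-v_i),\quad (u_i,v_i)\in\cU .
\]
We set
\[
s_M=\max_{\rm paths}\ \min_{0\le i\le M}\frac{p_i}{\sigma_i},
\qquad C_M=\frac12\log(1+s_M^2).
\]
These sequences are nonincreasing, and $s_\infty$ and $C_\infty$ denote their limits.
\end{definition}

Replacing $v_i$ by $\min(v_i,\sigma_i)$ does not change a path, so we assume $v_i\le\sigma_i$ when convenient.

\subsection{A Network That Keeps Its Input}\label{sec:construction}
Let the dataset be $r\ve_1,\ldots,r\ve_N$ with $\|\ve_j\|=\sqrt d$. Take a path, put $S_i^2=p_i^2+\sigma_i^2$, and choose $0<c_1<c_2<1$. The ramp
\[
\chi(t)=\frac{(t-c_1)_+-(t-c_2)_+}{c_2-c_1}
\]
uses two ReLU units. Define
\begin{align}
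E_i(\vz)&=\sum_{j=1}^N\chi\Big(\frac{\langle\ve_j,\vz\rangle}{dS_i}\Big)\ve_j,\nonumber\\
\phi_i(\vz)&=\mathrm{clip}_B\Big(u_iE_i(\vz)-\frac{v_i}{\sigma_i}\big(\vz-p_iE_i(\vz)\big)\Big).\label{eq:block}
\end{align}
The reconstruction from the depth-$i$ features is $rE_i(\vx^i)$.

\section{Main Theory}\label{sec:theory}
\subsection{An Information Bound for Every Network}
The planar model was motivated by Gaussian features. It nevertheless bounds all networks, at every width.

\begin{theorem}\label{thm:info}
For all $d\ge1$ and $M\ge0$, every bounded network, and every random input with $\EE\|\vx\|^2\le R^2$,
\[
I(\vx;\vx^M)\le d\,C_M .
\]
In particular, if $\vx\sim\cN(\bm0,r^2\mI)$, then every estimate $\hat\vx$ computed from $\vx^M$ satisfies $\EE\|\hat\vx-\vx\|^2\ge e^{-2C_M}R^2$.
\end{theorem}

The proof is in Sec.~\ref{sec:proof1}. It uses only the mean-square bound $\EE\|\phi_i(\vx^i)\|^2\le B^2$.

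\subsection{The Reconstruction Threshold}
The next theorem shows that $C_M$ cannot be lowered.

\begin{theorem}\label{thm:threshold}
Fix $M$ and $\rho>0$. Let $N=\lceil e^{\rho d}\rceil$, and let the input be uniform on a dataset of $N$ distinct points. There is $c>0$ such that the following hold for all large $d$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $0\le M\le\infty$ and $\rho<C_M$. Draw the data independently and uniformly from the sphere of radius $R$. For a suitable path and ramp, the network \eqref{eq:block} satisfies
\[
\PP\big[rE_i(\vx^i)=\vx\text{ for all integers }0\le i\le M\big]\ge1-e^{-cd}.
\]
The probability is over the data, the input, and the noise.
\item Let $M<\infty$ and $\rho>C_M$. For every dataset in the ball of radius $R$ and every bounded network, every attack that sees $\vx^M$ recovers $\vx$ with probability at most $e^{-cd}$.
\end{enumerate}
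\end{theorem}

The proof is in Sec.~\ref{sec:proof2}. By Fano's inequality and Theorem~\ref{thm:info}, the supremum of $I(\vx;\vx^M)/d$ over networks and inputs tends to $C_M$. When $M=\infty$, part (a) gives one network of finite width that succeeds at all depths simultaneously.

\subsection{The Capacity at Infinite Depth}
Put $a_-=\gamma^2/(2b)$. Put $a_+=(\gamma^2+b^2)/(2b)$ if $b\le\gamma$, and $a_+=\gamma$ otherwise. For $a>0$, let
\[
\Phi(r,a)=
\begin{cases}
\frac12\log(1+r^2/\pi^2), & a\le\pi\sqrt{1+\pi^2/r^2},\\[3pt]
\log\dfrac{r+\sqrt{a^2-\pi^2}}{a}, & \text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{thm:deep}
We have $C_\infty>0$ and
\begin{equation}\label{eq:sandwich}
\Phi(r,a_+)\le C_\infty\le\Phi(r+b,a_-).
\end{equation}
Moreover, there is a finite $M_0=M_0(r,b,\gamma,\pi)$ such that $C_M=C_\infty$ for all $M\ge M_0$. If $b\ge\gamma$, one can take $M_0=1$.
\end{theorem}

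The proof is in Sec.~\ref{sec:proof3}. We note two consequences.

\paragraph{Residual noise may remove nothing}
If $a_+\le\pi\sqrt{1+\pi^2/r^2}$, then $C_\infty=C_0$. The noise in all the blocks together then leaves the capacity of the noisy input unchanged.

\paragraph{The SDE limit}
Consider the SDE of \cite{tao}, with drift bounded by $b\sqrt d$ and diffusion coefficient $\gamma$. Its Euler--Maruyama scheme with step $\Delta t$ is \eqref{eq:net} with parameters $b\Delta t$ and $\gamma\sqrt{\Delta t}$. As $\Delta t\to0$, both $a_+$ and $a_-$ tend to $\gamma^2/(2b)$, so the two sides of \eqref{eq:sandwich} meet. If also $\pi\to0$, then
\[
C_\infty\longrightarrow\log\big(1+2rb/\gamma^2\big),
\]
which is \eqref{eq:headline}.

\section{Examples}\label{sec:ex}
\subsection{Blocks of Unit Scale}
Take $r=b=\gamma=1$ and $\pi=1/2$, so that $\pi/\gamma$ is the ratio used in the experiments of \cite{tao}. Then $C_0=\frac12\log5\approx0.80$. Maximizing $(1+\sqrt{1-v^2})/g(\frac12-v)$ gives $s_1\approx1.917$. By Theorem~\ref{thm:deep}, $C_M\approx0.77$ for every $M\ge1$. Unlimited depth removes about four percent of the capacity.

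\subsection{Smaller Blocks}
The block \eqref{eq:block} has $2N$ ReLU units. For product datasets, polynomially many suffice. Split the coordinates into groups of size between $k$ and $2k$, where $k=\lceil(2/c)\log d\rceil$, and apply Theorem~\ref{thm:threshold}(a) in each group. The resulting network is bounded and has $d^{O(1)}$ units per block. It stores at least $e^{\rho d}$ inputs and fails with probability at most $1/d$.

A positive rate, which we do not claim to be optimal, already occurs for the blocks $\phi(\mU\vx)$ of \cite{tao} with square $\mU$, a monotone Lipschitz activation, and frozen normalization. Take $\mU=(2/r)\mI$ and $\phi(t)=b\max(-1,\min(1,t))$ in each coordinate. Run one coordinate from the inputs $r$ and $-r$ with the same noise. The two trajectories stay ordered. With some probability $\eta>0$, the accumulated noise at depth $i$ has modulus at most $r/2+bi$ for all $i$. On that event, the trajectories keep opposite signs forever. Their laws are thus at total variation distance at least $\eta$ at every depth. For $\vx$ uniform on $\{\pm r\}^d$, Pinsker's inequality gives $I(\vx;\vx^M)\ge\eta^2d/2$ for all $M$.

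\subsection{Remark on the Privacy Budget}
Let $\rho<C_\infty$ and $\delta<1$, and let $d$ be large. Fix a dataset for which the bound of Theorem~\ref{thm:threshold}(a) holds at all depths. Suppose that for some $M$ the map $\vx\mapsto\vx^M$ is $(\epsilon,\delta)$-DP, with any two inputs in the ball regarded as adjacent. Compare the probability of reconstructing the $j$-th point under input $j$ and under input $1$, and average over $j$. This gives $1-e^{-cd}\le e^\epsilon/N+\delta$, that is,
\[
\epsilon\ge\rho d+\log(1-\delta-e^{-cd}).
\]
The bound does not depend on $M$. Hence the $1/(i+1)$ decay in \cite{tao} does not extend to all bounded blocks, and neither does any other rate that tends to zero. There is no contradiction with \cite{tao}, whose hypothesis is exact normality. The proof below shows, however, that our features equal Gaussian vectors outside an event of probability $e^{-cd}$.

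\section{Technical Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:info}}\label{sec:proof1}
\subsubsection{Some Lemmas}
Let $W$ be any random variable. Let $\vz\in\RR^d$ have a finite second moment and finite $h(\vz|W)$. We attach to it a point $(p,\sigma)$ of the plane by
\begin{gather*}
S^2=\EE\|\vz\|^2/d,\qquad d\log\sigma=h(\vz|W)-h(\vn),\\
p=\sqrt{S^2-\sigma^2}.
\end{gather*}
Gaussians maximize entropy at a given second moment. Hence $\sigma\le S$ and
\begin{equation}\label{eq:mi}
I(W;\vz)\le d\log\frac S\sigma=\frac d2\log\Big(1+\frac{p^2}{\sigma^2}\Big).
\end{equation}
For every $\lambda>0$, direct computation gives
\begin{equation}\label{eq:kl}
\frac1d\,\EE D\big(\vz|W\,\big\|\,\cN(\bm0,\lambda^2\mI)\big)
=\log\frac\lambda\sigma+\frac{S^2-\lambda^2}{2\lambda^2}.
\end{equation}

We use Nelson's theorem \cite{nelson} in the following form. Let $\ell,\sigma>0$ and $\hat\sigma^2=\ell^2\sigma^2+\gamma^2$. Put $\mu=\cN(\bm0,\sigma^2\mI)$, $\hat\mu=\cN(\bm0,\hat\sigma^2\mI)$, and $Kf(\vz)=\EE f(\ell\vz+\gamma\vn)$. If
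\begin{equation}\label{eq:exponents}
q\ge1,\qquad q'=1+(q-1)\ell^2\sigma^2/\hat\sigma^2,
\end{equation}
then $\|Kf\|_{L^q(\mu)}\le\|f\|_{L^{q'}(\hat\mu)}$. Its entropic form is standard \cite{cce}, and we include the short derivation.

\begin{lemma}\label{lem:nelson}
Under \eqref{eq:exponents}, any random pair $(\vz,\vz')$ satisfies
\[
\frac{D(\vz'\|\hat\mu)}{q'}\le\frac{D(\vz\|\mu)}{q}
+\EE D\big(\vz'|\vz\,\big\|\,\cN(\ell\vz,\gamma^2\mI)\big).
\]
\end{lemma}
\begin{proof}
Call the last term $L$. For bounded measurable $F$, two applications of the Donsker--Varadhan inequality give
\begin{align*}
\EE F(\vz')&\le L+\EE\log Ke^F(\vz)\\
&\le L+D(\vz\|\mu)/q+\log\|Ke^F\|_{L^q(\mu)}.
\end{align*}
By Nelson's theorem, the last term is at most $\frac1{q'}\log\int e^{q'F}d\hat\mu$. Move it to the left and take the supremum over $F$.
\end{proof}

The next lemma is the main step. It compares an arbitrary block with one move of the planar model.

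\begin{lemma}\label{lem:step}
Let $\vz'=\vz+\phi(\vz)+\gamma\vn$, where $\EE\|\phi(\vz)\|^2\le db^2$ and $\vn$ is independent of $(W,\vz)$. Let $(p,\sigma)$ and $(p',\sigma')$ be the points attached to $\vz$ and $\vz'$, with $p>0$. Choose $u>0$ and $0\le v<\sigma$ with $u^2+v^2=b^2$, and put
\[
t=\sigma-v,\quad \hat p=p+u,\quad \hat\sigma=g(t),\quad \tau=\frac{v\hat\sigma}{ut}.
\]
If
\begin{equation}\label{eq:condition}
t\,(v+u\sigma/p)\le\gamma^2,
\end{equation}
then $p'\le\hat p+\tau(\sigma'-\hat\sigma)$.
\end{lemma}
\begin{proof}
Put $\ell=t/\sigma\in(0,1]$ and $\kappa=\hat p-\ell p=u+vp/\sigma$. Put also
\[
\Delta=(p'^2+\sigma'^2)-(\hat p^2+\hat\sigma^2).
\]
In any Euclidean space,
\[
\|\vy-\ell\vz\|^2=\ell\|\vy-\vz\|^2+(1-\ell)\|\vy\|^2-\ell(1-\ell)\|\vz\|^2 .
\]
Apply this first to $\vy=\vz+\phi(\vz)$, for which $\EE\|\vy\|^2/d=p'^2+\sigma'^2-\gamma^2$. Apply it next to the planar vectors $(\hat p,t)$ and $(p,\sigma)$, for which the left side is $\kappa^2$. Subtracting gives
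\begin{equation}\label{eq:cost}
\EE\|\vy-\ell\vz\|^2/d\le\kappa^2+(1-\ell)\Delta .
\end{equation}

Choose
\[
q=\frac{\gamma^2p}{t\sigma\kappa},\qquad q'=\frac{\gamma^2\hat p}{\hat\sigma^2\kappa}.
\]
Condition \eqref{eq:condition} says that $q\ge1$. Moreover,
\[
1+(q-1)\frac{t^2}{\hat\sigma^2}=\frac{\gamma^2+qt^2}{\hat\sigma^2}
=\frac{\gamma^2(\kappa+\ell p)}{\hat\sigma^2\kappa}=q',
\]
so \eqref{eq:exponents} holds. Apply Lemma~\ref{lem:nelson} conditionally on $W$ and average. Its last term becomes $\EE\|\vy-\ell\vz\|^2/(2\gamma^2)$. By \eqref{eq:kl} and \eqref{eq:cost},
\begin{equation}\label{eq:main}
\frac1{q'}\Big(\log\frac{\hat\sigma}{\sigma'}+\frac{\hat p^2+\Delta}{2\hat\sigma^2}\Big)
\le\frac{p^2}{2q\sigma^2}+\frac{\kappa^2+(1-\ell)\Delta}{2\gamma^2}.
\end{equation}
The terms that involve neither $\Delta$ nor $\sigma'$ cancel, because
\[
\frac{\hat p^2}{q'\hat\sigma^2}=\frac{\hat p\kappa}{\gamma^2}
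=\frac{\ell p\kappa+\kappa^2}{\gamma^2}
=\frac{p^2}{q\sigma^2}+\frac{\kappa^2}{\gamma^2}.
\]
Since $\kappa-(1-\ell)\hat p=\ell u$, what remains is
\[
\frac{\ell u}{\kappa}\cdot\frac{\Delta}{2\hat\sigma^2}\le\log\frac{\sigma'}{\hat\sigma}
\le\frac{\sigma'-\hat\sigma}{\hat\sigma}.
\]
Now $\kappa/(\ell u)=1+v\hat p/(tu)=1+\tau\hat p/\hat\sigma$. Therefore
\[
\Delta\le2(\hat\sigma+\tau\hat p)(\sigma'-\hat\sigma).
\]
Convexity of the square gives $\Delta\ge2\hat p(p'-\hat p)+2\hat\sigma(\sigma'-\hat\sigma)$. Combine the two bounds and divide by $2\hat p$.
\end{proof}

It remains to show that \eqref{eq:condition} holds wherever it is needed. Fix a slope $s>0$. For $\sigma\ge0$, define $V_0(\sigma)=s\sigma$ and
\begin{equation}\label{eq:V}
V_{m+1}(\sigma)=\max\Big\{s\sigma,\ \min_{(u,v)\in\cU}\big[V_m(g(\sigma-v))-u\big]\Big\}.
\end{equation}
By induction, $p\ge V_m(\sigma)$ holds exactly when one can start at $(p,\sigma)$ and make $m$ moves, with every state in the cone $\{p\ge s\sigma\}$. In particular,
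\begin{equation}\label{eq:viable}
s\le s_M\iff r\ge V_M(\pi).
\end{equation}
Call $\sigma$ \emph{safe} if $u\ge s\,(g(\sigma-v)-\sigma)$ for some $(u,v)\in\cU$.

\begin{lemma}\label{lem:V}
Each $V_m$ is convex and nondecreasing. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\sigma$ is safe, then so is every larger number, and $V_m(\sigma)=s\sigma$ for all $m$.
\item For $\sigma>0$, the minimum in \eqref{eq:V} is attained at a point with $u>0$, $0\le v<\sigma$, and $u^2+v^2=b^2$. At this point, the number $\tau$ of Lemma~\ref{lem:step} is a subgradient of $V_m$ at $\hat\sigma=g(\sigma-v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $V_m$ is convex and nondecreasing, then $V_m(g(\sigma-v))-u$ is jointly convex in $(\sigma,u,v)$ and nondecreasing in $\sigma$. Minimizing over $\cU$ and taking a maximum with $s\sigma$ preserve both properties.

(i) The function $g(\sigma-v)-\sigma$ is nonincreasing in $\sigma$, which gives the first claim. Let $(u,v)$ witness that $\sigma$ is safe. Then $\bar\sigma=\max(\sigma,g(\sigma-v))$ is safe. By induction on $m$,
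\[
V_m(g(\sigma-v))-u\le s\bar\sigma-u\le s\sigma,
\]
and so $V_{m+1}(\sigma)=s\sigma$.

(ii) We minimize the convex function
\[
\Gamma(v)=V_m(g(\sigma-v))-\sqrt{b^2-v^2}.
\]
We may allow all $v\in[-b,b]$, since negative values are worse than $0$. The slope of $\Gamma$ tends to $+\infty$ as $v\to b$. It is also positive for $\sigma\le v<b$, because $g'$ vanishes on $(-\infty,0]$. So the minimizer lies in $[0,\min(b,\sigma))$, and $0$ is a subgradient of $\Gamma$ there. By the chain rule, $v/u=\tau'(\sigma-v)/\hat\sigma$ for some subgradient $\tau'$ of $V_m$ at $\hat\sigma$. Thus $\tau'=\tau$.
\end{proof}

\subsubsection{The Proof of Theorem~\ref{thm:info}}
\begin{proof}
Take $W=\vx$, and let $(p_i,\sigma_i)$ be the point attached to $\vx^i$. The required entropies are finite, because each feature has a finite second moment and contains fresh Gaussian noise. We have $\sigma_0=\pi$ and $p_0\le r$. Fix $s>s_M$. We claim that
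\begin{equation}\label{eq:claim}
p_i<s\sigma_i\quad\text{for some }i\le M .
\end{equation}

Suppose not. We show by induction that $p_i<V_{M-i}(\sigma_i)$ for all $i\le M$. For $i=0$, this follows from \eqref{eq:viable}. Assume it for some $i<M$, and write $(p,\sigma)=(p_i,\sigma_i)$ and $m=M-i-1$. Then
\[
s\sigma\le p<V_{m+1}(\sigma).
\]
By Lemma~\ref{lem:V}(i), $\sigma$ is not safe. Take $(u,v)$ from Lemma~\ref{lem:V}(ii), so that $\hat p=p+u<V_m(\hat\sigma)$. As $\sigma$ is not safe, $u\sigma/p\le u/s<\hat\sigma-\sigma$. Hence
\[
t(v+u\sigma/p)<t(\hat\sigma-t)=\frac{t\gamma^2}{\hat\sigma+t}<\gamma^2 .
\]
Lemma~\ref{lem:step} therefore applies, and
\begin{align*}
p_{i+1}&\le\hat p+\tau(\sigma_{i+1}-\hat\sigma)\\
&<V_m(\hat\sigma)+\tau(\sigma_{i+1}-\hat\sigma)\le V_m(\sigma_{i+1}).
\end{align*}
This completes the induction. At $i=M$ it gives $p_M<s\sigma_M$, a contradiction. So \eqref{eq:claim} holds.

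By data processing and \eqref{eq:mi}, for the index $i$ in \eqref{eq:claim},
\[
I(\vx;\vx^M)\le I(\vx;\vx^i)\le\tfrac d2\log(1+s^2).
\]
Let $s$ decrease to $s_M$. For Gaussian $\vx$, the last assertion follows from
$I(\vx;\hat\vx)\ge h(\vx)-h(\vx-\hat\vx)\ge\frac d2\log(R^2/\EE\|\vx-\hat\vx\|^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:proof2}
Throughout, $W$ is the index of the input in the dataset.

\begin{proof}[Proof of (a)]
Choose $0<s<s_M$ with $\rho<\frac12\log(1+s^2)$. Then choose
\[
\sqrt{1-e^{-2\rho}}<c_0<c_1<c_2<s/\sqrt{1+s^2}.
\]

\emph{The path.} Let $k=M$ if $M$ is finite. Otherwise, $k$ is a large integer chosen below. Take an optimal path for depth $k$, marked by stars, and use for $i<k$ the controls
\[
u_i=(1-2\eta)u_i^*+\eta b,\qquad v_i=(1-2\eta)v_i^*,
\]
where $0<\eta<1/4$. Their norm is at most $(1-\eta)b$. Put $n_i=\sqrt{\pi^2+i\gamma^2}$, which is the value of $\sigma_i$ under zero controls and an upper bound on $\sigma_i$ for every path. Since $\sigma_i$ is a convex function of $(v_0,\ldots,v_{i-1})$, we have $\sigma_i\le(1-2\eta)\sigma_i^*+2\eta n_i$. Also $p_i\ge(1-2\eta)p_i^*+\eta bi$. For $i\le k$, it follows that
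\[
p_i-s\sigma_i\ge\tfrac12(s_M-s)\min(\pi,\gamma)+\eta(bi-2sn_i).
\]
The sequence $bi-2sn_i$ is bounded below. So the right side is nonnegative for a small $\eta$ that does not depend on $k$.

If $M=\infty$, choose $k$ so that $\eta bi\ge sn_i$ for all $i\ge k$, and use $(u_i,v_i)=(b,0)$ for $i\ge k$. Then $p_i\ge\eta bi$ for all $i$, so $\sigma_i/p_i=O(i^{-1/2})$. In both cases, $p_i\ge s\sigma_i$ along the whole path. Finally, replace $v_i$ by $\min(v_i,\sigma_i)$.

\emph{The ideal features.} Put $\vg^0=\vn$ and
\[
\vg^{i+1}=\frac{(\sigma_i-v_i)\vg^i+\gamma\vn^i}{\sigma_{i+1}},\qquad
\vz^i=p_i\ve_W+\sigma_i\vg^i .
\]
Each $\vg^i$ is a standard Gaussian, independent of the data and of $W$. Call layer $i$ \emph{good} if $E_i(\vz^i)=\ve_W$ and, when $i<M$, also $\|u_i\ve_W-v_i\vg^i\|\le B$. If all layers are good, then \eqref{eq:block} and induction give $\vx^i=\vz^i$, and every reconstruction is correct.

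\emph{A fixed layer.} Gaussian concentration shows that, outside an event of probability $e^{-\Omega(d)}$, the norm condition holds, $\langle\ve_W,\vz^i\rangle\ge c_2dS_i$, and $\|\vz^i\|\le(c_1/c_0)\sqrt dS_i$. For $j\ne W$, the vector $\ve_j$ is independent of $\vz^i$. By the spherical cap bound, the cosine of their angle exceeds $c_0$ with probability at most $(1-c_0^2)^{(d-1)/2}$. Moreover,
\begin{equation}\label{eq:cap}
N(1-c_0^2)^{(d-1)/2}=e^{-\Omega(d)}.
\end{equation}
Outside these events, the ramp equals $1$ for $j=W$ and $0$ for all other $j$. So each fixed layer is good with probability $1-e^{-\Omega(d)}$. This settles the case of finite $M$.

\emph{All late layers.} Let $M=\infty$. By \eqref{eq:cap}, we may assume that $\langle\ve_j,\ve_W\rangle\le c_0d$ for all $j\ne W$. A layer $i\ge k$ is then good as soon as
\[
\|\vz^i/S_i-\ve_W\|\le\min(c_1-c_0,\,1-c_2)\sqrt d .
\]
The left side is at most $(\sigma_i/p_i)(\sqrt d+\|\vg^i\|)$, and $\sigma_i/p_i=O(i^{-1/2})$. So there are $k'\ge k$ and $c'>0$, independent of $d$, such that the condition fails with probability at most $e^{-c'di}$ for each $i\ge k'$. Sum over these layers and over the finitely many earlier ones.
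\end{proof}

\begin{proof}[Proof of (b)]
Suppose that the claim fails. Then, along a sequence $d\to\infty$, some attack $\hat W$ succeeds with probability $e^{-o(d)}$. Let $\QQ$ be the law $\PP$ conditioned on $\{\hat W=W\}$, so that $D(\QQ\|\PP)=o(d)$. All expectations and entropies below are taken under $\QQ$.

By the chain rule and convexity of relative entropy,
\begin{equation}\label{eq:tilt}
\EE D\big(\vn^i|(W,\vx^i)\,\big\|\,\cN(\bm0,\mI)\big)=o(d),
\end{equation}
and the same holds for $\vn$ given $W$. Talagrand's inequality \cite{talagrand} states that any law $\nu$ on $\RR^d$ can be coupled with $\cN(\bm0,\mI)$ at mean squared distance at most $2D(\nu\|\cN(\bm0,\mI))$. Hence $\vn^i$ is within $o(\sqrt d)$ in $L^2$ of a standard Gaussian that is independent of $(W,\vx^i)$. Together with \eqref{eq:tilt}, this shows that its conditional entropy is within $o(d)$ of the standard Gaussian entropy. The same statements hold for $\vn$ given $W$.

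Attach points $(p_i,\sigma_i)$ to the features under $\QQ$, keeping the standard Gaussian entropy as the reference in the definition of $\sigma_i$. The points are bounded, because $\|\phi_i\|\le B$ everywhere. We have $\sigma_0=\pi+o(1)$, $p_0\le r+o(1)$, and $\sigma_i\ge\gamma-o(1)$ for $i\ge1$. Pass to a subsequence along which all $M+1$ points converge.

Write $\vy=\vx^i+\phi_i(\vx^i)$. For any fixed $\ell$, the coupling and \eqref{eq:tilt} give
\[
\EE\|\vx^{i+1}\|^2=\EE\|\vy\|^2+d\gamma^2+o(d)
\]
and
\begin{multline*}
\EE D\big(\vx^{i+1}|(W,\vx^i)\,\big\|\,\cN(\ell\vx^i,\gamma^2\mI)\big)\\
=\EE\|\vy-\ell\vx^i\|^2/(2\gamma^2)+o(d).
\end{multline*}
These are the only two properties of the noise that the proof of Lemma~\ref{lem:step} uses. Run that proof with $\mu,\hat\mu,\ell,q,q'$ chosen from the limit points. Then \eqref{eq:main} holds up to $o(1)$, and so it holds exactly in the limit. The limit points therefore satisfy Lemma~\ref{lem:step}, and hence \eqref{eq:claim}. Choose $s>s_M$ with $\frac12\log(1+s^2)<\rho$. By \eqref{eq:mi}, there is $i\le M$ with
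\begin{equation}\label{eq:small}
\limsup I_\QQ(W;\vx^i)/d<\rho .
\end{equation}

Let $\tilde\PP$ be the following law of $(W,\vx^i,\hat W)$. The index $W$ is uniform, $\vx^i$ is independent of it and has its $\QQ$-marginal, and $\hat W$ is produced from $\vx^i$ by the original remaining layers and the attack. Success has probability at most $1/N$ under $\tilde\PP$ and probability $1$ under $\QQ$. Data processing and the chain rule give
\[
\log N\le D\big(\QQ_{W,\vx^i,\hat W}\,\big\|\,\tilde\PP\big)\le I_\QQ(W;\vx^i)+D(\QQ\|\PP).
\]
This contradicts \eqref{eq:small}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}\label{sec:proof3}
\begin{proof}
The constant control $(b,0)$ gives $s_\infty\ge\inf_i(r+bi)/\sqrt{\pi^2+i\gamma^2}>0$. For the other claims we use the map $\Psi(t)=g(t-b)$. It is nondecreasing and $1$-Lipschitz, and its unique fixed point is $a_+$. Its iterates therefore converge monotonically to $a_+$.

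\emph{Lower bound.} Fix $A\ge r$, and let $L_i$ be the distance from $(p_i,\sigma_i)$ to $(A,0)$. At each step, move toward $(A,0)$ by $\min(b,L_i)$. These controls lie in $\cU$, and they give $L_{i+1}=\Psi(L_i)$. Hence $L_i\le\max(L_0,a_+)$. The distance from $(A,0)$ to the line through the origin and $(p_i,\sigma_i)$ is $A\sigma_i/S_i$, and it is at most $L_i$. Therefore
\[
C_\infty\ge\log\frac{A}{\max\big(\sqrt{(A-r)^2+\pi^2},\,a_+\big)} .
\]
Take $A=r+\pi^2/r$ in the first case of the definition of $\Phi(r,a_+)$, and $A=r+\sqrt{a_+^2-\pi^2}$ in the second.

\emph{Upper bound.} Write $a=a_-$ and $r'=r+b$. In the first case of the definition of $\Phi(r',a)$, the bound follows from $C_\infty\le C_0$. In the second case, put $A=r'+\sqrt{a^2-\pi^2}$. The condition for this case implies
\begin{equation}\label{eq:start}
r'^2+\pi^2<A^2-a^2 .
\end{equation}
Suppose that $s=s_\infty$ satisfies $\sqrt{1+s^2}>A/a$. There are arbitrarily long paths with $p_i\ge s\sigma_i$ and $v_i\le\sigma_i$. Interpolate one at the times $i+\theta$, $0\le\theta\le1$, by
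\[
P=p_i+b+\theta u_i,\qquad \Sigma^2=(\sigma_i-\theta v_i)^2+\theta\gamma^2 .
\]
Since $\Sigma^2$ is convex in $\theta$, we have $\Sigma\le\max(\sigma_i,\sigma_{i+1})$. Also $P\ge p_{i+1}\ge p_i$. Thus $P\ge s\Sigma$ at all times.

Put $L^2=(A-P)^2+\Sigma^2$ and $S^2=P^2+\Sigma^2$. Differentiating and using Cauchy--Schwarz and $\gamma^2=2ab$ gives
\begin{equation}\label{eq:ode}
(L^2)'\ge2b(a-L),\qquad (\Sigma^2)'\ge2b(a-\Sigma).
\end{equation}
Initially $L=a$, so $L\ge a$ at all times. By \eqref{eq:start}, initially $S^2<A^2-a^2$. If equality $S^2=A^2-a^2$ held at some time, then
\[
P\ge\frac{sS}{\sqrt{1+s^2}}>S\sqrt{1-\frac{a^2}{A^2}}=\frac{S^2}A .
\]
This would give $L^2=A^2-2AP+S^2<a^2$, which is impossible. Hence $S<A$ throughout, and $\Sigma\le A/\sqrt{1+s^2}<a$. By \eqref{eq:ode}, $\Sigma^2$ then grows at least at a fixed positive rate. For a long enough path, this contradicts $\Sigma<a$. So $C_\infty\le\log(A/a)$.

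\emph{Saturation.} Consider the slope $s_0=r/\pi$. For the control $(b\sin\theta,b\cos\theta)$,
\[
g(a_+-b\cos\theta)-a_+\le b(1-\cos\theta).
\]
For small $\theta>0$, we have $b\sin\theta>s_0b(1-\cos\theta)$. By continuity, some $\sigma^*<a_+$ is safe for the slope $s_0$, and hence for every smaller slope. Every path satisfies $\sigma_{i+1}\ge\Psi(\sigma_i)$. So there is $M_0$ such that $\sigma_{M_0}\ge\sigma^*$ on every path. If $b\ge\gamma$, then $\sigma_1\ge\gamma=a_+$, and $M_0=1$ works. By Lemma~\ref{lem:V}(i) with $s=s_{M_0}$, an optimal path for depth $M_0$ can be continued inside the cone $\{p\ge s\sigma\}$ for any number of moves. Thus $s_M=s_{M_0}$ for all $M\ge M_0$.
\end{proof}

\section{Concluding Remarks}
We determined, as the width tends to infinity, how much information additive residual perturbation can leave in the features of a ResNet with norm-bounded blocks. In the worst case, depth helps only for finitely many blocks. A guarantee that keeps improving with depth must therefore use more than the norm of the residual mappings, for example their contractivity. We have not determined the capacity of blocks $\phi(\mU\vx)$ with square weights. The case of unequal blocks also remains open, because condition \eqref{eq:condition} may then fail at a layer that affects the capacity.

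\begin{thebibliography}{99}
\bibitem{he} K. He, X. Zhang, S. Ren, and J. Sun, ``Deep residual learning for image recognition,'' in \emph{CVPR}, 2016.
\bibitem{tao} W. Tao, H. Ling, Z. Shi, and B. Wang, ``Deep learning with data privacy via residual perturbation,'' arXiv:2408.05723, 2024.
\bibitem{wang} B. Wang, B. Yuan, Z. Shi, and S. Osher, ``ResNets ensemble via the Feynman--Kac formalism to improve natural and robust accuracies,'' in \emph{NeurIPS}, 2019.
\bibitem{liu} X. Liu, T. Xiao, S. Si, Q. Cao, S. Kumar, and C.-J. Hsieh, ``Neural SDE: Stabilizing neural ODE networks with stochastic noise,'' arXiv:1906.02355, 2019.
\bibitem{feldman} V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, ``Privacy amplification by iteration,'' in \emph{FOCS}, 2018.
\bibitem{kolo} A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui, and S. Koyejo, ``Certified unlearning for neural networks,'' in \emph{ICML}, 2025, arXiv:2506.06985.
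\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Dissipation of information in channels with input constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{ce} T. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{rkv} A. Reznik, S. Kulkarni, and S. Verd\'u, ``Degraded Gaussian multirelay channel: Capacity and optimal power allocation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{ehm} A. El Gamal, N. Hassanpour, and J. Mammen, ``Relay networks with delays,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{wn} L. Wang and M. Naghshvar, ``On the capacity of the noncausal relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{costa} M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.
\bibitem{shannon} C. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, 1959.
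\bibitem{nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol.~12, 1973.
\bibitem{cce} E. Carlen and D. Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.
\bibitem{tw} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{hopfield} D. Krotov and J. Hopfield, ``Dense associative memory for pattern recognition,'' in \emph{NeurIPS}, 2016.
\bibitem{talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\end{thebibliography}

\end{document}
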